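# Lower Bounds for Clique Trees Built by Weight-Based Random Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that drawing cliques at random according to their weights cannot guarantee a near-optimal clique tree, however the weights are turned into probabilities. Call an elimination rule *$K$-balanced* if candidate cliques of equal weight always receive probabilities within a factor $K$ of each other. For every fixed $\epsilon>0$ we construct $n$-vertex planar graphs of treewidth at most 3, with binary variables, on which every $K$-balanced rule creates a clique of $2^{\Omega(\log n/(\log K+\sqrt{\log n}))}$ vertices, except with probability $\exp(-n^{1-\epsilon})$. For $K=1$ this size is $2^{\Omega(\sqrt{\log n})}$. The same bound holds at treewidth 7 for rules that are monotone in weight and fill-in. For fixed treewidth and $2^{C\sqrt{\log n}}\le K\le n$, with $C$ a large constant, the exponent is optimal up to a constant factor. If the treewidth may grow, every 1-balanced rule can be made to miss the optimal weight by a factor $\Omega(n^{1/4})$.

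## 1. Introduction

The cost of clique-tree inference (Lauritzen & Spiegelhalter, 1988) is exponential in the weight of the heaviest clique, that is, in the logarithm of its state space. Clique trees are commonly built by eliminating vertices one at a time. A greedy algorithm picks the vertex that creates the lightest clique or the fewest new edges (Kjærulff, 1990; Bodlaender & Koster, 2010).

Becker, Bar-Yehuda, and Geiger (2000) showed that random choices work well for the related loop cutset problem. In the unweighted case, sampling vertices by degree finds a minimum feedback vertex set of size $k$ with probability at least $4^{-k}$, whatever the size of the graph. They closed by proposing the same treatment for clique trees: draw each clique at random according to the weights of the candidates. They reported encouraging experiments and left the theory open. Randomized greedy orderings with restarts were later developed into practical tools (Fishelson & Geiger, 2004; Kask, Gelfand, Otten, & Dechter, 2011).

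Other methods do have guarantees. Constant-factor approximations can be found in time exponential in the optimum (Becker & Geiger, 1996; Korhonen, 2021), and for fixed treewidth a decomposition of optimal width can be found in linear time (Bodlaender, 1996). The closest negative results we know are more restricted than ours. Berman and Schnitger (1990) showed that the minimum degree rule, with adversarial tie-breaking, creates polynomially too many edges on a torus. Lagergren (1994) showed that the finite systems of exact reduction rules known for treewidth 3 (Arnborg & Proskurowski, 1986) do not extend to treewidth 4. Neither result excludes a well-chosen distribution that comes close to the optimum after enough restarts.

We exclude this possibility for all weight-based distributions at once. The distribution need not favor light cliques. It may change at every step, and it may depend on the whole graph and on earlier runs. We require only that candidates of equal weight get probabilities within a factor $K$. On planar graphs whose optimal cliques have four vertices, every such rule almost always builds a clique of size

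$$2^{\Omega\left(\log n/(\log K+\sqrt{\log n})\right)}.$$

Treewidth 3 is the first value at which this can happen. We also give a matching upper bound for fixed treewidth and $2^{C\sqrt{\log n}}\le K\le n$. In that range the best attainable worst-case width is $2^{\Theta(\log n/\log K)}$. In particular, constant width is attainable exactly when a rule may prefer one candidate over an equally heavy one by a factor $n^{\Omega(1)}$. For smaller $K$, including $K=1$, we do not claim that our bound is tight.

Section 2 defines elimination rules. Section 3 proves the lower bounds, including one for rules that use fill-in and one for unbounded treewidth. Section 4 proves the upper bound.

## 2. Background: The Clique Tree Problem

Let $G$ be a simple undirected graph with $n$ vertices. To *eliminate* a vertex is to join its neighbors pairwise and then delete it. For a remaining vertex $v$, let $d(v)$ be its degree in the current graph. Its *fill-in* $\varphi(v)$ is the number of nonadjacent pairs among its current neighbors.

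A *run* eliminates all the vertices. Its *width* is the largest degree that a vertex has when it is eliminated. The least possible width is the *treewidth* of $G$, which is also the least width of a tree decomposition (see Bodlaender & Koster, 2010).

All variables in this paper are binary, and $\log$ is to base 2. The candidate clique formed by $v$ and its neighbors therefore has weight $d(v)+1$, and the heaviest clique of a run has weight equal to the width plus one. Every graph arises in inference. Take a Bayesian network with a root variable for each vertex and an observed common child for each edge. Its moral graph, restricted to the unobserved variables, is $G$.

A *rule* specifies, for each graph and each history, a distribution $p$ on the remaining vertices. We place no limit on its computing power.

**ALGORITHM RandomElimination**

**Input:** *A graph $G$ and a rule.*
**Output:** *An elimination order of $G$.*

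While vertices remain:

1. Obtain $p$ from the rule.
2. Draw a vertex according to $p$ and eliminate it.

Let $K\ge1$. A rule is

- *$K$-balanced* if at every step $p(v)\le Kp(u)$ whenever $d(u)=d(v)$;
- *$K$-monotone* if at every step $p(v)\le Kp(u)$ whenever $d(u)\le d(v)$ and $\varphi(u)\le\varphi(v)$.

Sampling in proportion to any function of the clique weight is 1-balanced. Minimum weight and minimum fill-in, with uniform tie-breaking, are 1-monotone. So is sampling in proportion to any function that is nonincreasing in both quantities.

A graph of treewidth $k\le2$ has a vertex of degree at most $k$, and eliminating such a vertex gives a minor. Hence minimum degree with uniform tie-breaking, which belongs to both classes, is always optimal on these graphs.

Write $\partial X$ for the set of vertices outside $X$ that have a neighbor in $X$ in $G$. A *cluster* is a connected component of the subgraph of $G$ induced by the eliminated vertices. The *boundary* of a cluster $X$ is $\partial X$.

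**Lemma 1** *The following hold throughout a run.*

*a) Two remaining vertices are adjacent if and only if $G$ has a path between them whose inner vertices have all been eliminated.*

*b) The boundary of a cluster is a clique of the current graph. It equals the neighborhood that the most recently eliminated vertex of the cluster had at its elimination.*

*c) Suppose $G[X]$ is connected, $x\in X\cup\partial X$ remains, and some vertex of $X\setminus\{x\}$ remains. Then $x$ has a current neighbor in $X$.*

**Proof.** Part (a) is the path lemma of Rose, Tarjan, and Lueker (1976), and follows by induction on the number of steps. Part (b) follows from (a). For (c), take a path from $x$ through $X$ to another remaining vertex, and stop at the first remaining vertex after $x$. □

## 3. Lower Bounds for Random Elimination

Our main result is the following.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $w\ge2$, $\sigma=(Kw)^{C\log w}$, and $n\ge\sigma$.*

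*a) There is a connected planar graph with $n$ vertices and treewidth 3 on which every $K$-balanced rule achieves width less than $w$ with probability at most $e^{-n/\sigma}$.*

*b) There is a connected graph with $n$ vertices and treewidth 7 on which the same holds for every $K$-monotone rule.*

**Corollary 3** *For every $0<\epsilon<1$ there is $c>0$ such that the following holds for all $n\ge3$ and $K\ge1$. There is an $n$-vertex planar graph of treewidth at most 3 on which the best of $R$ runs has width less than*

$$w=2^{\,c\log n/(\log K+\sqrt{\log n})}$$

*with probability at most $R\exp(-n^{1-\epsilon})$. Each run may use any $K$-balanced rule, chosen after seeing the earlier runs. The same holds for $K$-monotone rules on a graph of treewidth at most 7.*

**Proof.** Take $c=\min(1,\epsilon/C)$. If $w<2$, use a cycle. Otherwise, since $\log w\le\sqrt{\log n}$, we have $\log\sigma=C\log w\,(\log K+\log w)\le\epsilon\log n$. Apply Theorem 2 to each run conditioned on the earlier ones, and add the probabilities. □

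The proof of Theorem 2 rests on the following idea. Suppose a gadget cannot be removed without eliminating a vertex of degree $D$. We build a larger gadget in which eliminating certain vertices of degree $D$ is harmful, and attach many copies of the smaller gadget to its other vertices. To clear those copies the rule must give probability to degree $D$. It then sometimes picks the harmful vertices, after which the larger gadget forces a degree of at least $1.1D$.

Attaching cliques in order to steer the minimum degree rule is a familiar device (see, e.g., Jones, 2021). Here the recursion takes the place of large cliques and keeps the treewidth fixed.

### 3.1 The Basic Construction

We prove both parts together. In case (a) let $B$ be the complete graph on four vertices and let $r=3$. In case (b) let $B$ be the complete bipartite graph with seven vertices on each side and let $r=7$. In each case $B$ has treewidth $r$, and its edges split into $r$ perfect matchings.

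For $D\ge r$, repeat each matching $\lfloor D/r\rfloor$ or $\lceil D/r\rceil$ times so as to obtain a $D$-regular multigraph. Subdivide every edge once and call the result $P(D)$. The original vertices are its *keys* and the subdividing vertices are its *hubs*. There are at most 14 keys and at most $7D$ hubs.

Define $D_0=r$, and define $D_{i+1}$ as follows.

- In case (a), $D_{i+1}=2D_i-\lceil D_i/3\rceil-1$.
- In case (b), let $s_i=D_i-\lceil D_i/7\rceil$, and let $D_{i+1}$ be the largest integer with $\binom{D_{i+1}}2\le s_i^2$. Note that $D_{i+1}\le2s_i$.

In both cases

$$1.1\,D_i\le D_{i+1}\le2D_i. \tag{1}$$

The upper bound is immediate. In case (a) the lower bound follows from $D_{i+1}\ge(5D_i-5)/3$ and $D_i\ge3$. In case (b) the sequence begins $7,9,10,11,13,16$, and for $D_i\ge16$,

$$D_{i+1}\ge\sqrt2\,s_i-\tfrac12\ge\tfrac{6\sqrt2}{7}(D_i-1)-\tfrac12\ge1.1\,D_i.$$

Let $h$ be the least index with $D_h\ge w$, and set

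$$W=D_h,\qquad \rho=e^{-1}(14KW)^{-14},\qquad M=\lceil32W/\rho\rceil.$$

By Eq. 1, $3\le W\le4w$ and $h+1=O(\log w)$.

The graph $T_0$ is a copy of $B$ in which every vertex is called a hub. It has no keys. For $1\le i\le h$, the graph $T_i$ consists of one copy of $P(D_{i-1})$ together with $M$ disjoint copies of $T_{i-1}$ for each hub $x$ of $P(D_{i-1})$. Each of these copies is attached by a single edge from one of its own hubs to $x$, and is called a *child* at $x$. The keys and hubs of $T_i$ are those of its top copy of $P(D_{i-1})$ only.

We have $|T_i|\le14+7W+7WM|T_{i-1}|\le8WM|T_{i-1}|$, so $|T_h|\le(8WM)^{h+1}$. Both $8WM$ and $4/\rho$ are bounded by a fixed power of $Kw$. We can therefore fix the absolute constant $C$ so that

$$4|T_h|/\rho\le\sigma. \tag{2}$$

The graph $G$ has a central vertex and $\lfloor(n-1)/|T_h|\rfloor\ge n/(2|T_h|)$ copies of $T_h$. Each copy is attached to the center by one edge at a hub. Extra leaves at the center bring the number of vertices to $n$. Each copy of $T_i$ used in this construction is a *gadget of level $i$*.

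All attaching edges are bridges. Repeating and subdividing edges preserves planarity and does not raise the treewidth of $B$. Thus $G$ has treewidth $r$, and it is planar in case (a).

During a run, a gadget is *intact* as long as none of its hubs has been eliminated. It becomes *armed* if all its keys are eliminated while it is intact, and it then stays armed. Gadgets of level 0 are armed from the start. A key is *fresh* if it remains and its gadget is intact.

**Lemma 4** *A fresh key of a gadget of level $i+1$ has degree exactly $D_i$. A hub of an intact armed gadget of level $i$ has degree at least $D_i$, and in case (b) it has fill-in at least $\binom{D_i}2$.*

**Proof.** No original neighbor of a fresh key has been eliminated, so its neighborhood is unchanged.

A path between two hubs of a gadget cannot use an attaching edge, because these edges are bridges. By Lemma 1(a), the hubs of an intact gadget of level 0 therefore induce $B$, which proves the claim for $i=0$. For the same reason, two hubs of an intact armed gadget of level $i\ge1$ are adjacent exactly when they have a common key in $G$.

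Let $x$ be a hub between keys $a$ and $b$. Let $\mu\le\lceil D_{i-1}/r\rceil$ be the number of hubs between these two keys. Then $x$ is adjacent to $2D_{i-1}-\mu-1$ other hubs. This is at least $D_i$ in case (a), and at least $2s_{i-1}\ge D_i$ in case (b).

In case (b), at least $s_{i-1}$ hubs meet $a$ but not $b$, and equally many meet $b$ but not $a$. Since $B$ has no triangle, no hub of the first kind shares a key with one of the second. Hence $\varphi(x)\ge s_{i-1}^2\ge\binom{D_i}2$. □

### 3.2 The Critical Vertices

We now identify a small set of moves, one of which must be made in order to remove an armed gadget. For a gadget $T$ of level $i$ we define a *critical set* $Q_T$, which changes during the run. It is empty while $T$ is not armed. For an armed gadget it is defined as follows.

- In case (a), the *front* of $T$ is its set of hubs while $T$ is intact. Afterwards the front is the boundary of the cluster containing the first eliminated hub of $T$. The set $Q_T$ consists of the vertices of the front that lie in $T$ and have degree exactly $D_i$.
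- In case (b), $Q_T$ is the set of hubs while $T$ is intact, and is empty afterwards.

From now on, fix a rule that is $K$-balanced in case (a) and $K$-monotone in case (b).

**Lemma 5** *The critical sets have the following properties.*

*i) At every step they are pairwise disjoint, have at most $7W$ elements each, and contain no fresh key.*

*ii) If $T$ is a child of $T'$, $z$ is a fresh key of $T'$, and $v\in Q_T$, then $p(v)\le Kp(z)$.*

*iii) Suppose a child $T$ at $x$ is armed and has been completely eliminated, while $x$ remains. Then some step so far eliminated a vertex that was in $Q_T$ at the time.*

**Proof.** (i) Case (b) is immediate. In case (a), gadgets of the same level are disjoint, and critical vertices of different levels have different degrees. A gadget has at most $7W$ hubs. Once it is no longer intact, its front is a clique by Lemma 1(b), and a clique containing a vertex of degree $D_i$ has at most $W+1$ vertices. Finally, a fresh key of a gadget of level $i+1$ has degree $D_i$ but lies in no gadget of level $i$.

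(ii) Let $T$ have level $i$. By Lemma 4, $d(z)=D_i$, and so $\varphi(z)\le\binom{D_i}2$. In case (a), $d(v)=d(z)$. In case (b), Lemma 4 gives $d(v)\ge d(z)$ and $\varphi(v)\ge\varphi(z)$.

(iii) In case (b), take the first eliminated hub of $T$. In case (a), let $v_1$ be that hub, and let $v_2,\ldots,v_t$ be the front vertices eliminated after it, in order. They all lie in $T$, because $\partial T=\{x\}$ and $x$ remains.

Let $d_j$ be the degree of $v_j$ at its elimination. By Lemma 1(b), $d_j$ is the size of the front just after that step. The front changes only when one of its vertices is eliminated, and it then loses only that vertex. Thus $d_{j+1}\ge d_j-1$. Lemma 4 gives $d_1\ge D_i$. The final cluster is $T$ itself, so $d_t=1$. Consequently $d_j=D_i$ for some $j$. □

### 3.3 The Probability of Success

The rule is adaptive, so what happens in different gadgets is not independent. We recover independence with the standard device of exponential clocks.

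Give a clock to every vertex and to every gadget. Each clock starts at 0 and has an independent threshold, exponentially distributed with mean 1. Denote the thresholds by $E_v$ and $E_T$. A clock *rings* when it reaches its threshold, and is then discarded.

At each step, every remaining vertex is assigned to one clock. If it lies in $Q_T$ and the clock of $T$ has not rung, it is assigned to that clock. Otherwise it is assigned to its own clock. This is well defined by Lemma 5(i). Each clock advances at a speed equal to the total probability $p$ of the vertices assigned to it, until some clock rings. We then eliminate one of the vertices assigned to that clock, chosen in proportion to $p$.

Given the past, the distances of the surviving clocks from their thresholds are again independent exponentials of mean 1. Each vertex $v$ is therefore chosen with probability $p(v)$, and the process has the same distribution as RandomElimination. Note that the first elimination of a vertex in $Q_T$ occurs exactly when the clock of $T$ rings.

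Call a gadget $T$ *lucky* if $E_T>1$ and $E_z\le1/(7KW)$ for each of its keys $z$. A gadget of level 0 is *good* if it is lucky. A gadget of higher level is *good* if it is lucky and has at least $W$ good children at each of its hubs. These properties depend on the thresholds alone, and not on the rule.

**Lemma 6** *Every gadget is good with probability at least $\rho/2$.*

**Proof.** We have $1-e^{-\tau}\ge\tau/2$ for $0\le\tau\le1$, and there are at most 14 keys. Hence a gadget is lucky with probability at least $\rho$. This settles level 0.

At a higher level, the luck of the gadget and the goodness of its children depend on disjoint sets of thresholds. By induction, the number of good children at a hub is binomial with mean at least $M\rho/2\ge16W$. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. So the probability that some hub has fewer than $W$ good children is at most $7We^{-2W}\le1/2$. □

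**Lemma 7** *In a run of width less than $W$, every good gadget becomes armed.*

**Proof.** We use induction on the level. Level 0 is trivial. Let $T'$ be a good gadget of higher level, and let $x$ be the first of its hubs to be eliminated. Suppose that a key $z$ of $T'$ still remains at that step.

By Lemma 1(c), every child at $x$ that is not completely eliminated contains a neighbor of $x$. Since $d(x)<W$, some good child $T$ at $x$ has been completely eliminated. By induction $T$ is armed. By Lemma 5(iii) its clock has rung, so that clock has reached $E_T>1$.

The key $z$ has been fresh throughout. By Lemma 5(i), its own clock has always advanced at speed $p(z)$. By Lemma 5(i) and (ii), the clock of $T$ has always advanced at speed at most $7KWp(z)$. The clock of $z$ has not passed $E_z\le1/(7KW)$, so the clock of $T$ has not passed 1. This is a contradiction. □

We can now prove Theorem 2. Suppose that some gadget of level $h$ is good and that the width is less than $W$. By Lemma 7 the gadget becomes armed. By Lemma 4 its first eliminated hub has degree at least $D_h=W$, which is impossible.

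So a width less than $w\le W$ requires that no gadget of level $h$ be good. These gadgets use disjoint sets of thresholds. By Lemma 6 and Eq. 2, the probability is at most

$$(1-\rho/2)^{n/(2|T_h|)}\le\exp\left(-\frac{\rho n}{4|T_h|}\right)\le e^{-n/\sigma}.\qquad\square$$

### 3.4 The Case of Unbounded Treewidth

If the treewidth may grow, a single level gives a polynomial gap.

**Theorem 8** *For every integer $q\ge2$ there is a graph with $n=4q^4+2q^3$ vertices and treewidth less than $3q^2$ on which every 1-balanced rule has width at least $q^3/4-1$, except with probability $2qe^{-q/8}$. The ratio to the optimum is then $\Omega(n^{1/4})$.*

**Proof.** Arrange $q^2$ keys in a $q\times q$ array. For $1\le i,j,l\le q$, add a hub $x_{ijl}$ adjacent to all keys in row $i$ or column $j$. Every key has degree $m=q(2q-1)$. For each $l$, let $Y_l$ consist of the $q^2$ hubs $x_{ijl}$ and $m-q^2$ new vertices. Add $4q^3$ *guards* whose neighborhood is exactly $Y_l$.

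This graph has a tree decomposition whose root bag holds the keys. Below the root are the bags consisting of the keys and one $Y_l$. Below each of those are the bags consisting of $Y_l$ and one of its guards. The width is less than $3q^2$.

Let $y$ be the first eliminated vertex of $\bigcup_lY_l$. Until that step all keys and guards have degree $m$, so whenever the rule picks one of them it picks uniformly. We may therefore give them independent uniform labels in $[0,1]$, hidden from the rule, and let each such pick take the smallest remaining label.

By Hoeffding's inequality, the following both hold except with probability $qe^{-q^3/2}+qe^{-q/8}$:

- every $Y_l$ has at least $q^3$ guards with label above $1/2$;
- every row has at least $q/4$ keys with label at most $1/2$.

Assume that they hold. If no vertex with label above $1/2$ is eliminated before $y$, then $d(y)\ge q^3$. Otherwise every row has lost at least $q/4$ keys before $y$. An eliminated key in row $i$ and column $j'$ makes $x_{ijl}$ adjacent to all other hubs with second index $j'$. So the hubs induce a graph of minimum degree at least $q^3/4-1$, and the first hub to be eliminated has at least that degree. □

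## 4. A Matching Algorithm

We now show that the dependence on $K$ in Corollary 3 is right once $K$ is moderately large. The rule below consults a tree decomposition. Its purpose is to mark the limit of the lower bound, and it is not meant as a practical heuristic.

**Theorem 9** *For every $k\ge1$ there is a constant $C_k\ge1$ with the following property. If $n\ge2$ and $K\ge2^{C_k\sqrt{\log n}}$, then some rule that is both $K$-balanced and $K$-monotone achieves width at most*

$$(3k+3)^{\lceil4\log n/\log K\rceil}$$

*with probability at least $1-1/n$ on every $n$-vertex graph of treewidth at most $k$.*

We use a theorem of Bodlaender (1989): a graph with at most $n$ vertices that has a tree decomposition with bags of size at most $t$ also has a rooted one with bags of size at most $3t$ and depth $O(\log n)$. The constant in the depth is absolute.

**Lemma 10** *Let $G$ have treewidth at most $k$. Let $H$ be obtained from $G$ by eliminations of degree at most $D$, where $D\ge1$, and put $\Delta=(3k+3)D$. Then $V(H)$ can be split into layers $L_1,\ldots,L_g$, with $g=O(\Delta\log n)$, so that the following holds. For $v\in L_j$, the component $A(v)$ of $H[L_1\cup\cdots\cup L_j]$ containing $v$ has no other vertex of $L_j$, and has at most $\Delta$ outside neighbors in $H$.*

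**Proof.** Take a tree decomposition of $G$ with bags of size at most $k+1$. In each bag, replace every eliminated vertex by the boundary of its cluster. A remaining vertex $u$ now occurs in the bags that used to meet the connected set formed by $u$ and its adjacent clusters. These bags form a subtree. By Lemma 1 the new bags cover all edges of $H$ and have size at most $(k+1)D$.

Bodlaender's theorem now gives a rooted decomposition of $H$ with bags of size at most $\Delta$ and depth $O(\log n)$. Assign each vertex to the highest bag containing it. Number the vertices assigned to each bag with distinct integers from $1$ to $\Delta$. A layer consists of the vertices with a given depth and a given number. Order the layers by decreasing depth, and then by number.

Let $v$ be assigned to the bag $\beta$, and let $U$ be the set of vertices assigned to $\beta$ or its descendants. The outside neighbors of $U$ lie in $\beta$ and are assigned to higher bags, so they belong to later layers. Hence $A(v)\subseteq U$, and $v$ is the only vertex of its layer in $U$. Every outside neighbor of $A(v)$ belongs to a later layer and lies in $U\cup\beta$. It therefore lies in $\beta$. □

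The algorithm works in epochs. In each epoch it tries to eliminate the layers in order, and it postpones any part of the graph affected by a wrong draw.

**ALGORITHM GuidedElimination$(G,k,K)$**

**Input:** *A graph $G$ of treewidth at most $k$ and a number $K\ge1$.*
**Output:** *An elimination order of $G$.*

For epochs $i=1,2,\ldots$, while vertices remain:

1. Let $H$ be the current graph and let $\Delta=(3k+3)^i$. Find the layers of Lemma 10.
2. For rounds $j=1,\ldots,g$, while the set $F$ of remaining unspoiled vertices of $L_j$ is nonempty:
   - Give score $K$ to the vertices of $F$, score 1 to all other vertices of degree at most $\Delta$, and score 0 to the rest.
   - Eliminate a vertex drawn in proportion to its score.

A drawn vertex outside $F$ is a *mistake*. A vertex $v$ is *spoiled* if a mistake of the current epoch lies in $A(v)\cup\partial A(v)$. Here and below, boundaries are taken in $H$, and Lemma 1 is applied with $H$ in place of $G$.

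**Proof of Theorem 9.** We first show that every $v\in F$ has degree at most $\Delta$. Each $u\in A(v)\setminus\{v\}$ belongs to an earlier layer and satisfies $A(u)\subseteq A(v)$. So $u$ is unspoiled, and it was eliminated in its round. The vertices of $\partial A(v)$ belong to later layers and none is a mistake, so they all remain. By Lemma 1(a) the current neighborhood of $v$ is $\partial A(v)$, which has at most $\Delta$ vertices.

Thus every elimination in epoch $i$ has degree at most $(3k+3)^i$, and Lemma 10 applies in the next epoch. Moreover, scores lie in $\{1,K\}$ for degrees at most $\Delta$ and are 0 for larger degrees. The rule is therefore both $K$-balanced and $K$-monotone.

Next we count mistakes. Let the epoch start with $N$ vertices. At each step, the probability of a mistake is at most $N/(K|F|)$ times the probability of drawing from $F$. Within a round $|F|$ never grows, and it drops with each draw from $F$. Summing over the steps, the expected number of mistakes in a round is at most

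$$\sum_{f=1}^{N}\frac{N}{Kf}\le\frac{N(1+\ln n)}K.$$

A vertex $v$ that survives the epoch was spoiled by some mistake $x$. By Lemma 1(c), $A(v)$ contained a neighbor of $x$ when $x$ was drawn. At that time $x$ had at most $\Delta$ neighbors, and each vertex lies in at most $g$ of the sets $A(\cdot)$. So each mistake accounts for at most $\Delta g$ survivors. The expected number of survivors is therefore at most

$$\Delta g\cdot g\cdot\frac{N(1+\ln n)}K\le N\cdot\frac{a\,\Delta^3\log^3n}K,$$

where $a$ is an absolute constant.

Let $t=\lceil4\log n/\log K\rceil$. In the first $t$ epochs,

$$\log\Delta\le\left(4\sqrt{\log n}/C_k+1\right)\log(3k+3).$$

For $C_k$ large enough this gives $a\Delta^3\log^3n\le\sqrt K$. The expected number of vertices left after $t$ epochs is then at most $nK^{-t/2}\le1/n$. By Markov's inequality, with probability at least $1-1/n$ none is left, and the width is at most $(3k+3)^t$. □

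Corollary 3 and Theorem 9 together determine the optimal trade-off for $2^{C_k\sqrt{\log n}}\le K\le n$. Consider the least width that a rule can guarantee with probability $1/2$ on all $n$-vertex graphs of treewidth at most $k$. This width is $2^{\Theta(\log n/\log K)}$, for $K$-balanced rules when $k\ge3$ is fixed and for $K$-monotone rules when $k\ge7$ is fixed.

## 5. Discussion

Loop cutsets and clique trees respond differently to a wrong guess. Deleting a wrong vertex adds to the cutset, but it never increases the optimum of the remaining graph. Eliminating a wrong vertex can increase the treewidth, and our construction makes these increases compound. For fixed $K$ and any fixed target width, Theorem 2 shows that the success probability can be $e^{-\Omega(n)}$ already at treewidth 3. So the $4^{-k}$ guarantee of Becker et al. (2000) has no analogue for these rules, even if any constant approximation factor is accepted.

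These are worst-case results with large constants, and they do not conflict with the practical value of restarts. They also do not apply to algorithms that split the graph at separators or combine parts of different runs. The graphs of Theorem 2 have many bridges and are easy for separator-based methods.

Two questions remain. For $K=1$ and fixed treewidth, we do not know whether $2^{\Omega(\sqrt{\log n})}$ can be raised to $n^{\Omega(1)}$. By Theorem 9, a proof would have to break down when probabilities are perturbed by a factor $2^{O(\sqrt{\log n})}$. We also do not know whether a similar bound holds for rules that depend in an arbitrary way on the subgraph induced by the candidate clique.

## References

Arnborg, S., & Proskurowski, A. (1986). Characterization and recognition of partial 3-trees. *SIAM Journal on Algebraic and Discrete Methods, 7*.

Becker, A., Bar-Yehuda, R., & Geiger, D. (2000). Randomized algorithms for the loop cutset problem. *Journal of Artificial Intelligence Research, 12*, 219–234. arXiv:1106.0225.

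Becker, A., & Geiger, D. (1996). A sufficiently fast algorithm for finding close to optimal junction trees. In *Proceedings of UAI*. arXiv:1302.3558.

Berman, P., & Schnitger, G. (1990). On the performance of the minimum degree ordering for Gaussian elimination. *SIAM Journal on Matrix Analysis and Applications, 11*.

Bodlaender, H. L. (1989). NC-algorithms for graphs with small treewidth. In *Proceedings of WG '88*, LNCS 344.

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing, 25*.

Bodlaender, H. L., & Koster, A. M. C. A. (2010). Treewidth computations I. Upper bounds. *Information and Computation, 208*.

Fishelson, M., & Geiger, D. (2004). Optimizing exact genetic linkage computations. *Journal of Computational Biology, 11*.

Jones, E. (2021). *Bayesian learning of forest and tree graphical models*. arXiv:2108.13992.

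Kask, K., Gelfand, A., Otten, L., & Dechter, R. (2011). Pushing the power of stochastic greedy ordering schemes for inference in graphical models. In *Proceedings of AAAI*.

Kjærulff, U. (1990). *Triangulation of graphs: Algorithms giving small total state space*. Technical report, Aalborg University.

Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. In *Proceedings of FOCS*.

Lagergren, J. (1994). The nonexistence of reduction rules giving an embedding into a $k$-tree. *Discrete Applied Mathematics, 54*.

Lauritzen, S. L., & Spiegelhalter, D. J. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B, 50*.

Rose, D. J., Tarjan, R. E., & Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing, 5*.
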